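# Sampled-Data Model Predictive Control at Regular Setpoints of Nonholonomic Systems: One Step for Chained Systems, 2r − 1 Moves in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for model predictive control (MPC) of general nonholonomic systems without terminal conditions require a sufficiently long horizon, but do not say how long. We give explicit horizons for the sampled-data scheme with mixed-exponents stage costs. Consider a regular setpoint with degree of nonholonomy $r$ and a cost exponent $d>r$. After an explicit polynomial change of privileged coordinates, local exponential stability is equivalent to an algebraic condition that involves neither the cost weights nor the sampling time. One prediction step suffices if $r=2$ or if the system is feedback equivalent to a chained form, in any dimension. For $r\le5$, $r-1$ steps suffice. In general, $2r-1$ free control moves suffice within an explicit, very long prediction horizon that depends only on $r$. For some systems, no privileged coordinates give exponential stability with fewer than $r/4$ moves. With other coordinates and suitably chosen weights, $2^{r-1}$ prediction steps always suffice. With a modified stage cost, the sufficient horizons carry over to fully actuated dynamic extensions, unchanged in the one-step cases and doubled otherwise.

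**Keywords:** Model Predictive Control, Nonholonomic System, Prediction Horizon, Privileged Coordinates

## 1 Introduction

Parking a wheeled vehicle is a standard control task that linearization cannot solve. The linearized kinematics are uncontrollable, and no smooth static feedback stabilizes the setpoint [2]. MPC is a natural alternative. Without terminal conditions, however, quadratic stage costs can fail for every horizon [3].

Costs with mixed exponents repair this failure. For the differential-drive robot, explicit maneuvers yield a stabilizing horizon that depends on the weights and the sampling time [4], and actuator dynamics are treated in [5]. The theory of homogeneous approximations in [6] was applied to general driftless systems in [7]. Krendelsberger et al. [1] reduce the design to the nonholonomic weights and an arbitrary system of privileged coordinates, and they include dynamic extensions.

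These general results state that some sufficiently long horizon is stabilizing in continuous time. They do not bound the size of the optimization problem that an implementation must solve. Schemes aimed at shorter horizons modify this problem and need further information:

- increasing stage weights [8] presuppose a local control Lyapunov function and reachability of the setpoint within the horizon;
- a weighted tail [9] presupposes a stabilizing horizon for the tail;
- a descent constraint [10] presupposes a generalized control Lyapunov function.

The present paper shows that the required horizon depends on the choice of privileged coordinates, which [1] leaves free. We keep the form of the kinematic stage cost in [1], use piecewise constant inputs, and sum the cost over the sampling instants. As in [1], we consider local stability of a regular setpoint, with an exact model and globally optimal inputs.

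For canonical coordinates of the second kind and exponents $d>r$, we characterize the exponentially stabilizing horizons exactly. They do not depend on the tuning. A single step suffices for chained systems, including a car parked in line with any number of trailers. By contrast, in the coordinates returned by Bellaïche's algorithm, a five-dimensional chained system fails for every fixed number of steps once the sampling time is small. For general systems, we determine the worst-case number of free control moves within a factor of eight. All bounds are independent of the state dimension $n$, whereas reaching the setpoint from a generic state with $m$ inputs takes at least $n/m$ moves.

Several ingredients are classical. Coordinates of the second kind are known to be privileged [12, 13]. Straightening one control field, and the resulting power form, are used for time-varying feedback in [14, 15]. Descent along Lie brackets is studied in [16]. Our basic Lyapunov inequality adapts [6, Remark 2(ii)], and our out-and-back maneuvers follow the idea of Coron's return method [17]. To our knowledge, the horizon criterion and the horizon bounds are new.

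Section 2 describes the systems and the MPC scheme. Section 3 presents the design and the theorems, and Section 4 treats the articulated vehicle of [1]. Sections 5 and 6 contain the proofs for kinematic systems and dynamic extensions, respectively. Section 7 concludes.

*Notation:* $\mathbb Z_{a:b}$ is the set of integers from $a$ to $b$. We write $\operatorname{ad}_XY=[X,Y]$, and $\operatorname{Ad}$ denotes the adjoint action, so that $he^Yh^{-1}=e^{\operatorname{Ad}_hY}$.

## 2 Problem Formulation

### 2.1 Kinematic Systems

Consider
$$\dot q=\sum_{j=1}^m g_j(q)v_j,\qquad q\in\mathbb R^n,\quad m<n. \tag{1}$$
The input lies in a compact set $\mathbb V$ that contains $0$ in its interior. Let $\Delta^k$ be the span of the brackets of length at most $k$ of the fields $g_j$.

**Assumption 1.** The fields $g_j$ are smooth and linearly independent near the setpoint $p$. Each $\Delta^k$ has constant dimension near $p$, and $\dim\Delta^r(p)=n$ for some least integer $r$.

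Let $w_1,\dots,w_n$ be the nonholonomic weights and let $z$ be privileged coordinates at $p$. Put
$$\Lambda_\varepsilon=\operatorname{diag}(\varepsilon^{w_i}),\qquad \|z\|=\sum_i|z_i|^{1/w_i}.$$
We use two standard facts [11], [12, Ch. 2].

**(F1)** As $\varepsilon\to0$, the fields $\varepsilon\Lambda_\varepsilon^{-1}g_j(\Lambda_\varepsilon z)$ converge locally uniformly, with their derivatives, to the nilpotent approximations $\hat g_j(z)$. The $i$-th component of $\hat g_j$ is a homogeneous polynomial of weighted degree $w_i-1$.

**(F2)** The $\hat g_j$ generate an $n$-dimensional graded Lie algebra $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_r$. Here $\mathfrak g_1$ is their span, $\mathfrak g_{k+1}=[\mathfrak g_1,\mathfrak g_k]$, and $\dim\mathfrak g_k$ is the number of weights equal to $k$. Up to graded isomorphism, $\mathfrak g$ depends only on the distribution $\Delta^1$. The space $\mathbb R^n$ can be identified with the simply connected group $\mathbb G$ of $\mathfrak g$. Then $0$ is the identity, $ze^Y$ is the time-one flow of $Y\in\mathfrak g$ from $z$, and $\Lambda_\varepsilon$ is the automorphism that multiplies $\mathfrak g_k$ by $\varepsilon^k$.

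A *path* with *moves* $A_1,A_2,\dots\in\mathfrak g_1$ is the sequence of points $h_j=e^{A_1}\cdots e^{A_j}$.

### 2.2 Dynamic Extension

We also consider (1) together with
$$M(q)\dot v+c(q,v)=B(q)u. \tag{2}$$
Now $v$ is an unconstrained state, and $u$ lies in a compact set $\mathbb U\subset\mathbb R^m$ that contains $0$ in its interior. The term $c$, which is absent in [1], covers Coriolis and centrifugal forces.

**Assumption 2.** The maps $M,B,c$ are smooth, $M(p)$ and $B(p)$ are invertible, and $c(q,v)=O(|v|^2)$ near $(p,0)$.

### 2.3 Model Predictive Control

Let $\delta>0$ be the sampling time, and let $f(z,v)$ be the state of (1) after the constant input $v$ has acted for time $\delta$. For $d>0$ and weights $Q_i,R_j>0$, set
$$\phi(z)=\sum_{i=1}^nQ_i|z_i|^{d/w_i},\qquad \rho(v)=\sum_{j=1}^mR_j|v_j|^d. \tag{3}$$
For a control horizon $N_c$ and a prediction horizon $N\ge N_c\ge1$, the optimal control problem (OCP) is
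$$\begin{aligned}
\text{minimize}\quad&\sum_{j=0}^{N-1}\big[\phi(z(j+1))+\rho(v(j))\big]\\
\text{subject to}\quad&z(j+1)=f(z(j),v(j)),\quad z(0)=z,\\
&v(j)\in\mathbb V,\quad v(j)=0\ \text{ for } j\ge N_c.
\end{aligned} \tag{4}$$
Only inputs whose trajectories stay in the coordinate neighborhood are admissible. The first input of a minimizer is applied for one sampling interval.

The choice $N_c=N$ is ordinary MPC without terminal conditions. For $N_c<N$, the final state is counted repeatedly, which amounts to a terminal weight. In both cases there are $mN_c$ decision variables. In the convention that also counts the fixed term $\phi(z(0))$, our horizon $N$ corresponds to $N+1$.

**Definition 1.** The scheme is *exponentially stabilizing* if there are $C,\alpha>0$ such that, for all initial states near $p$, minimizers exist at all sampling instants and every closed-loop solution satisfies
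$$\|z_{\rm cl}(t)\|\le Ce^{-\alpha t}\|z_{\rm cl}(0)\|\qquad(t\ge0).$$
For the dynamic extension, $\|z\|$ is replaced by $\|z\|+|v|$.

This property implies local asymptotic stability.

## 3 Stabilizing Horizons

### 3.1 Design Procedure for Kinematic Systems

**Step 1: Nilpotent approximation.** Compute any privileged coordinates and the fields $\hat g_j$, as in [1]. We call the system *of chained type* if some $X\in\mathfrak g_1$ satisfies
$$\mathfrak g_k=\operatorname{ad}_X^{k-1}\mathfrak g_1\qquad\text{for all }k\in\mathbb Z_{2:r}.$$
Every chained form with one generator and any number of chains is of this type, with $X$ the generator. By (F2), so is every system that is feedback equivalent to such a form near $p$. An example is a car with aligned trailers [18]. The feedback transformation itself is never applied.

**Step 2: Canonical coordinates.** Choose a splitting $\mathfrak g_1=U_1\oplus\dots\oplus U_s$ by the first applicable rule:

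- for chained type, take $U_1=\mathbb RX$ and any complement $U_2$;
- for $r=2$, take $U_a=\mathbb R\hat g_a$, $a\in\mathbb Z_{1:m}$;
- otherwise take $s=1$.

Every $h\in\mathbb G$ has a unique factorization
$$h=e^{Z_r}\cdots e^{Z_2}\,e^{Z_{1,s}}\cdots e^{Z_{1,1}},\qquad Z_k\in\mathfrak g_k,\quad Z_{1,a}\in U_a. \tag{5}$$
Indeed, by the Baker–Campbell–Hausdorff (BCH) formula, the degree-$k$ part of $\log h$ is the sum of the exponents of degree $k$ plus a polynomial in those of lower degree. This triangular system has a polynomial inverse, for any order of the factors.

Write $\pi_k(h)=Z_k$ and $\pi_1(h)=\sum_aZ_{1,a}$. The *canonical coordinates* $\zeta$ are the components of the exponents in fixed bases. The change $z\mapsto\zeta$ is polynomial and commutes with $\Lambda_\varepsilon$, so $\zeta$ is again privileged.

**Step 3: Stage cost.** Use (3) in the coordinates $\zeta$, with any $d>r$ and any positive weights.

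### 3.2 Stability for Kinematic Systems

Stability is decided by the following condition on $(N_c,N)$.

**(H)** For every $k\in\mathbb Z_{2:r}$ and every nonzero $\lambda\in\mathfrak g_k^*$, there is a path with $A_j=0$ for $j>N_c$ such that
$$\sum_{j=1}^N\lambda(\pi_k(h_j))<0.$$

**Theorem 1.** Let Assumption 1 hold and follow Steps 1–3. The scheme (4) is exponentially stabilizing if and only if (H) holds. In particular, this property is independent of $\delta$, $\mathbb V$, the weights, and $d>r$.

**Theorem 2.** Let Assumption 1 hold and follow Steps 1–3. For all sampling times, all positive weights and all $d>r$, the scheme is exponentially stabilizing in each of these cases:

| | System | Horizons |
|---|---|---|
| (i) | chained type, or $r=2$ | $N\ge N_c\ge1$ |
| (ii) | $r\le5$ | $N\ge N_c\ge r-1$ |
| (iii) | arbitrary | $N\ge N_c\ge2r-1$ and $N\ge2(8r)^{2r+1}$ |

The bound on $N$ in (iii) is crude, but it does not affect the number of decision variables. A much shorter prediction horizon suffices if the weights may be chosen.

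**Theorem 3.** Let Assumption 1 hold and let $d>0$. There are privileged coordinates, obtained by a polynomial change, weights $Q_i>0$ and a constant $R_0>0$ such that the scheme is exponentially stabilizing whenever $N\ge N_c\ge2^{r-1}$ and $0<R_j\le R_0\delta^d$.

The linear growth of $N_c$ in Theorem 2(iii) cannot be avoided, and Step 2 cannot be omitted.

**Theorem 4.**

(i) For every $r\ge2$ there is a system satisfying Assumption 1 with the following property. If $N_c<r/4$, the scheme is not exponentially stabilizing for any privileged coordinates, weights, $d>r$, $\delta$ and $N$.

(ii) Consider the chained system
$$\dot z_1=v_1,\qquad\dot z_2=v_2,\qquad\dot z_i=z_{i-1}v_1\quad(i=3,4,5),$$
with the cost (3) in these coordinates. Fix $d>4$, the weights and the horizons. For all sufficiently small $\delta$, the closed loop has nonzero equilibria arbitrarily close to the origin.

The coordinates in (ii) are those that Bellaïche's algorithm returns for the adapted frame $g_1,g_2,\partial_3,\partial_4,\partial_5$. In canonical coordinates, the same system needs one step for every $\delta$.

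To prove the theorems, we use the *limit OCP*. It is obtained from (4) by dropping the constraint $v(j)\in\mathbb V$ and replacing $f$ by
$$\hat f(z,v)=ze^{A(v)},\qquad A(v)=\delta\sum_jv_j\hat g_j.$$
Let $\hat V$ be its value function. The *gain* over standing still is
$$\Gamma(z)=N\phi(z)-\hat V(z)\ge0.$$

**Proposition 1.** Let Assumption 1 hold, and take any privileged coordinates and any $d>0$.

(a) If $\Gamma(z)>0$ for all $z\ne0$, the scheme is exponentially stabilizing for these and all larger horizons.

(b) If the zero input is the only minimizer of the limit OCP at some $z\neq0$, the scheme is not exponentially stabilizing.

**Proposition 2.** In the setting of Theorem 1, the hypothesis of Proposition 1(a) holds if (H) holds. Otherwise the hypothesis of Proposition 1(b) holds.

*Proof of Theorem 1.* Combine Propositions 1 and 2, which are proved in Sections 5.1 and 5.2. ∎

Theorems 2–4 are proved in Sections 5.3–5.5.

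### 3.3 Dynamic Extension: Design and Stability

Put $\bar B=M(p)^{-1}B(p)$. We use the *commanded velocity* $b=v+\delta\bar Bu$ as the decision variable. The input $u$ is held constant on each sampling interval and must lie in $\mathbb U$. Define
$$\Phi(z,v)=\phi\big(ze^{A(v)/2}\big).$$
The argument of $\phi$ is a polynomial in $(z,v)$. It is the point at which the approximate system stops if it brakes within one sampling interval. The OCP is to minimize
$$\sum_{j=0}^{N-1}\big[\Phi(z(j+1),v(j+1))+\rho(b(j))\big] \tag{6}$$
along the sampled system (1), (2), with $b(j)=0$ for $j\ge N_c$.

**Theorem 5.** Let Assumptions 1 and 2 hold. Take coordinates, cost parameters and horizons $(N_c,N)$ covered by Theorem 2 or 3. Then the scheme (6) with horizons $(2N_c,2N)$ is exponentially stabilizing. In case (i) of Theorem 2, it is exponentially stabilizing for all horizons, including $N_c=N=1$.

The proof is given in Section 6.

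## 4 Example: Articulated Vehicle

The vehicle of [1], with unit link lengths, is
$$\dot q_1=v_1\cos q_3,\quad \dot q_2=v_1\sin q_3,\quad \dot q_3=\frac{v_1\sin q_4+v_2}{1+\cos q_4},\quad \dot q_4=v_2.$$
At $p=0$, the weights are $(1,1,2,3)$. In the privileged coordinates
$$z=(q_1,\ q_4,\ q_4-2q_3,\ 2q_2-2q_3+q_4)$$
of [1], the nilpotent approximation is
$$\hat g_1=\partial_1-z_2\partial_3-z_3\partial_4,\qquad \hat g_2=\partial_2-\tfrac14z_2^2\partial_4.$$
Since $[\hat g_1,\hat g_2]=\partial_3$ and $[\hat g_1,\partial_3]=\partial_4$, the vehicle is of chained type with $X=\hat g_1$. With $U_2=\mathbb R\hat g_2$, solving (5) gives
$$\zeta=\big(z_1,\ z_2,\ z_3+z_1z_2,\ z_4+z_1z_3+\tfrac12z_1^2z_2+\tfrac1{12}z_2^3\big).$$
The approximation becomes the power form
$$\dot\zeta=\big(v_1,\ v_2,\ \zeta_1v_2,\ \tfrac12\zeta_1^2v_2\big).$$

The mechanism is visible here. If $\zeta_1\ne0$, driving reduces $|\zeta_1|$ and changes nothing else. If $\zeta_1=0\ne\zeta_2$, steering does the same for $\zeta_2$. If both vanish, one step with $\delta v=(a_1,a_2)$ changes $\zeta_3$ by $a_1a_2/2$ and $\zeta_4$ by $a_1^2a_2/6$. For $d>3$, a small step of suitable sign therefore gains more than it costs.

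By Theorems 2(i) and 5, an OCP with two decision variables locally stabilizes both the kinematic and the dynamic vehicle. For comparison, the simulation in [1] uses 40 prediction steps. Our result concerns stability only, and a longer horizon may converge faster.

## 5 Kinematic Systems: Proofs of the Horizon Bounds

### 5.1 Reduction to the Nilpotent Approximation

*Proof of Proposition 1.* **Decrease in the limit OCP.** Since $\rho$ is coercive, the minimization can locally be restricted to a compact set. Thus minimizers exist, and $\hat V$ is continuous. It is homogeneous of degree $d$.

Along a minimizer, $z(N)$ minimizes $\phi$ among $z(1),\dots,z(N)$. Otherwise, stopping at a minimizing state would lower the cost. Hence
$$\phi(z(N))\le\hat V(z)/N=\phi(z)-\Gamma(z)/N. \tag{7}$$
Appending a zero input now shows that $\Gamma$ is nondecreasing in $N$. It is clearly nondecreasing in $N_c$.

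Dropping the first input and appending a zero input gives a candidate at $z(1)$ with cost
$$\hat V(z)-\phi(z(1))-\rho(v(0))+\phi(z(N)).$$
By (7), the function $W=\hat V+\phi$ satisfies
$$W(z(1))\le W(z)-\rho(v(0))-\Gamma(z)/N. \tag{8}$$

**Rescaling.** By (F1) and continuous dependence of solutions,
$$\Lambda_\varepsilon^{-1}f(\Lambda_\varepsilon z,\varepsilon v)\to\hat f(z,v) \tag{9}$$
locally uniformly. The same holds for the trajectories between sampling instants.

Consider (4) at $\Lambda_\varepsilon z$, with $z$ in a compact set. Divide the inputs by $\varepsilon$ and the cost by $\varepsilon^d$. The rescaled inputs that are no worse than zero lie in a fixed ball. For small $\varepsilon$, this whole ball is admissible, so minimizers exist. Every fixed rescaled input is admissible for small $\varepsilon$, and the rescaled cost converges locally uniformly to that of the limit OCP. Consequently:

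(∗) If $\varepsilon_\nu\to0$ and $z_\nu\to z$, then the rescaled minimizers at $\Lambda_{\varepsilon_\nu}z_\nu$ are bounded, and each of their limit points minimizes the limit OCP at $z$.

**(a)** The function $W$ is continuous, positive definite and homogeneous. The pairs consisting of a state with $W(z)=1$ and a minimizer of the limit OCP form a compact set. By (8), $W(z(1))\le\theta_0<1$ on this set.

Fix $\theta\in(\theta_0,1)$. By (∗) and (9), every minimizer of (4) satisfies $W(z(1))\le\theta W(z)$ when $W(z)$ is small. This gives exponential decay at the sampling instants. Between them, the state is $O(\|z\|)$ in the pseudo-norm, because the rescaled trajectories are bounded.

**(b)** By (∗), (9) and induction, the rescaled closed-loop state reached from $\Lambda_\varepsilon z$ after any fixed number of steps tends to $z$ as $\varepsilon\to0$. This contradicts Definition 1. ∎

### 5.2 The Algebraic Criterion

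Write $\phi=\sum_k\phi_k\circ\pi_k$. Since $d>r$, each $\phi_k$ is convex and continuously differentiable, and its differential maps $\mathfrak g_k$ bijectively onto $\mathfrak g_k^*$.

For $k\ge2$, let $\mathbb G_k=\exp(\mathfrak g_k\oplus\dots\oplus\mathfrak g_r)$. This is the subgroup on which $\pi_1,\dots,\pi_{k-1}$ vanish. Split (5) as $h=h'h''$, where $h'=e^{Z_r}\cdots e^{Z_k}$. For $z\in\mathbb G_k$, we have $zh=(zh')h''$ with $zh'\in\mathbb G_k$. Therefore
$$\phi(zh)=\phi(zh')+\phi(h''),\qquad \pi_k(zh)=\pi_k(z)+\pi_k(h). \tag{10}$$

*Proof of Proposition 2.* Assume (H). Let $z\ne0$, and let $k$ be least with $\pi_k(z)\ne0$.

If $k=1$, let $Z_{1,a}$ be the rightmost nonzero exponent of $z$ in (5). The move $-\varepsilon Z_{1,a}$ multiplies this exponent by $1-\varepsilon$ and fixes all others. It lowers $\phi$ to first order in $\varepsilon$ and has input cost $O(\varepsilon^d)$. Hence $\Gamma(z)>0$.

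If $k\ge2$, define
$$\lambda(Y)=\frac{\mathrm d}{\mathrm dt}\phi(ze^{tY})\Big|_{t=0},\qquad Y\in\mathfrak g_k.$$
Right multiplication by $e^{t\pi_k(z)}$ only multiplies $\pi_k(z)$ by $1+t$. Thus $\lambda(\pi_k(z))>0$, and $\lambda\ne0$.

For fixed $h$, we have $\Lambda_\varepsilon h'=\exp(\varepsilon^k\pi_k(h)+O(\varepsilon^{k+1}))$ and $\phi(\Lambda_\varepsilon h'')=O(\varepsilon^d)$. By (10),
$$\phi(z\,\Lambda_\varepsilon h)=\phi(z)+\varepsilon^k\lambda(\pi_k(h))+o(\varepsilon^k).$$
Take the path given by (H) and multiply its moves by $\varepsilon$. Its input cost is $O(\varepsilon^d)=o(\varepsilon^k)$, so $\Gamma(z)>0$.

Conversely, let (H) fail for $k$ and $\lambda$. Choose $Z\in\mathfrak g_k\setminus\{0\}$ with $\mathrm d\phi_k(Z)=\lambda$, and put $z=e^Z$. By (10) and convexity,
$$\phi(zh)\ge\phi_k(Z+\pi_k(h))\ge\phi(z)+\lambda(\pi_k(h)).$$
Every input sequence thus costs at least $N\phi(z)+\sum_j\rho(v(j))$, so zero is the only minimizer. ∎

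### 5.3 Horizons for Arbitrary Weights

*Proof of Theorem 2.* We verify (H). Fix $k\ge2$ and $\lambda\ne0$, and put $\psi=\lambda\circ\pi_k$. All paths below are padded with zero moves. The differential of $\pi_k$ at the identity is the projection onto $\mathfrak g_k$. We also use the standard expansion
$$e^{A+\varepsilon B}e^{-A}=\exp\Big(\varepsilon\sum_{j\ge0}\frac{\operatorname{ad}_A^jB}{(j+1)!}+O(\varepsilon^2)\Big). \tag{11}$$

**(i)** For chained type and $B\in U_2$, write $e^{X+\varepsilon B}=h'e^{\varepsilon B}e^X$ with $h'\in\mathbb G_2$. By (11),
$$\psi(e^{X+\varepsilon B})=\frac{\varepsilon}{k!}\lambda(\operatorname{ad}_X^{k-1}B)+O(\varepsilon^2).$$
Since $\operatorname{ad}_X^{k-1}U_2=\mathfrak g_k$, this is negative for suitable $B$ and small $\varepsilon>0$.

For $r=2$ with the one-dimensional splitting, the BCH formula gives
$$\psi\big(e^{\sum_ia_i\hat g_i}\big)=\tfrac12\sum_{i<j}a_ia_j\,\lambda([\hat g_i,\hat g_j]).$$
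This nonzero quadratic form has zero diagonal, so it takes negative values.

In the remaining cases we may assume $s=1$ and $r\ge3$.

**(ii)** Let $P_j(A_1,\dots,A_j)=\psi(e^{A_1}\cdots e^{A_j})$. By the BCH formula, $P_j$ is $\lambda$ applied to a homogeneous Lie polynomial of degree $k$. We have $P_1=0$. Paths reach all of $\mathbb G$, so there is a least $\mu\ge2$ with $P_\mu\ne0$.

Along a path with $\mu$ moves, $\psi$ vanishes before the last point. It therefore suffices to show that $\mu\le r-1$ and that $P_\mu$ takes a negative value.

The polynomial $P_\mu$ vanishes whenever one argument is zero. Every monomial thus involves all arguments, and $\mu\le k$. Suppose $\mu=k\ge3$. Then $P_k$ is multilinear. It vanishes when two adjacent arguments coincide, because $e^Ae^A=e^{2A}$. Hence it is alternating. But the antisymmetrization of a multilinear Lie polynomial of degree at least three is zero by the Jacobi identity. This contradiction gives $\mu\le\max\{2,k-1\}\le r-1$.

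If $k$ is odd, $P_\mu$ changes sign when all moves are negated. If $k=2$, then $P_2(A,B)=\frac12\lambda([A,B])$ also changes sign.

Finally, let $k=4$ and suppose $P_\mu\ge0$. Then $P_\mu$ has no part that is linear in one argument, which forces $\mu=2$. By (11), the part of $P_2(A,B)$ that is linear in $B$ equals
$$\Big(\frac1{3!}-\frac1{4!}\Big)\lambda(\operatorname{ad}_A^3B).$$
Thus $\lambda(\operatorname{ad}_A^3B)=0$ for all $A,B\in\mathfrak g_1$. Replacing $A$ by $A+tB$ and differentiating at $t=0$ gives $\lambda([A,[B,[A,B]]])=0$. This bracket, $\operatorname{ad}_A^3B$ and $\operatorname{ad}_B^3A$ span the Lie polynomials of degree four in $A,B$. Hence $P_2=0$, a contradiction.

**(iii)** Scale $\lambda$ so that
$$\max\big|\lambda([B_1,[B_2,\dots,[B_{k-1},B_k]\dots]])\big|=1, \tag{12}$$
where each $B_i$ ranges over $\hat g_1,\dots,\hat g_m$. We first show that
$$\big|\psi(e^{t_1\hat g_{i_1}}\cdots e^{t_l\hat g_{i_l}})\big|\le(4L)^k\qquad\text{if }\sum_j|t_j|\le L. \tag{13}$$
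The expression inside the absolute value is a polynomial, and we allow complex $t_j$.

We use a majorant argument of the kind known for the Zassenhaus formula [20]. Treat the $\hat g_i$ as noncommuting letters and factor the product as $\cdots e^{Z_2}e^{Z_1}$, with $Z_j$ a Lie polynomial of degree $j$. Let $|Z_j|_1$ be the sum of the absolute values of its word coefficients, and set
$$\eta_J=\sum_{j\le J}|Z_j|_1(4L)^{-j}.$$
The degree-$j$ part of the product has norm at most $L^j/j!$. It equals $Z_j$ plus products of at least two exponents of lower degree. Hence
$$\eta_J\le(e^{1/4}-1)+(e^{\eta_{J-1}}-1-\eta_{J-1}).$$
Starting from $\eta_0=0$, induction gives $\eta_J\le1/2$. By the Dynkin–Specht–Wever theorem [19], replacing each word of $Z_k$ by its nested bracket gives $kZ_k$. With (12), we get $|\lambda(Z_k)|\le|Z_k|_1/k$, which proves (13).

Now let $B_1,\dots,B_k$ attain the maximum in (12), and let $\gamma=e^{t_1B_1}\cdots e^{t_{k-1}B_{k-1}}$. Follow these $k-1$ moves, make the move $\varepsilon B_k$, and then undo the first moves in reverse order. After $2k-1$ moves, $\psi$ has the value
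$$P(\varepsilon)=\psi\big(e^{\varepsilon\operatorname{Ad}_\gamma B_k}\big).$$

We have $P(0)=0$. The derivative $P'(0)$ is a homogeneous polynomial of degree $k-1$ in $t$, and its coefficient of $t_1\cdots t_{k-1}$ is $\pm1$. Averaging $t_1\cdots t_{k-1}P'(0)$ over $t\in\{-1,1\}^{k-1}$ extracts this coefficient. We can therefore choose the signs $t_j$ so that $|P'(0)|\ge1$.

Put $C=(8k)^k$. By (13), $|\psi|\le C$ along the path for all complex $\varepsilon$ with $|\varepsilon|\le1$. Cauchy's estimates give
$$|P(\varepsilon)-\varepsilon P'(0)|\le2C|\varepsilon|^2\qquad\text{for }|\varepsilon|\le\tfrac12.$$
One of the values $\varepsilon=\pm1/(4C)$ thus yields $P(\varepsilon)\le-1/(8C)$. The sum in (H) is then at most
$$(2k-2)C-\frac{N-2k+2}{8C}.$$
This is negative for $N\ge16kC^2=2(8k)^{2k+1}$. ∎

**Remark 1 (global stability).** The proof of (8) also applies to the constrained OCP (4) itself, with its own gain, whenever $f$ and the coordinates are globally defined. If that gain is positive away from $p$, then $W$ is a continuous, proper, strict Lyapunov function. The inputs in the proof of Proposition 2 are arbitrarily small. Hence (H) gives global asymptotic stability for systems that equal their nilpotent approximation.

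The same holds, for every $N\ge1$, for the unicycle $\dot x=v\cos\vartheta$, $\dot y=v\sin\vartheta$, $\dot\vartheta=\omega$ without state constraints and with the cost of [4],
$$Q_1x^4+Q_2y^2+Q_3\vartheta^4+R_1v^4+R_2\omega^4.$$
If $\vartheta\ne0$, turn slightly. If $\vartheta=0\ne x$, drive slightly. Otherwise, $\delta(v,\omega)=\varepsilon(1,\pm1)$ changes $y$ by $\pm(1-\cos\varepsilon)$, and all other cost terms are $O(\varepsilon^4)$.

### 5.4 Horizons for Chosen Weights

For Theorem 3, we reorder the factors in (5) so that the necessary detours occur only in weakly penalized coordinates.

**Lemma 1.** There is a basis $Y_1,\dots,Y_n$ of homogeneous elements of $\mathfrak g$ with two properties.

1. Each $\mathfrak k_i=\operatorname{span}\{Y_1,\dots,Y_i\}$ is a subalgebra. Write $K_i=\exp\mathfrak k_i$, with $K_0$ trivial.
2. For every $i$ and $t\in\mathbb R$, there are paths with at most $2^{r-1}$ moves whose endpoints are arbitrarily close to $e^{tY_i}K_{i-1}$ and whose other points are arbitrarily close to $K_{i-1}$. Closeness is measured in $\mathbb G/K_{i-1}$.

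*Proof.* We construct the basis one element at a time. The current subalgebra is kept in the form
$$\mathfrak k=\mathfrak i\oplus\operatorname{span}\{a_1,\dots,a_l\},\qquad K=\exp\mathfrak k.$$
Here $\mathfrak i$ is a graded ideal. The $a_j$ are homogeneous of degrees $k_1<\dots<k_l$ and commute modulo $\mathfrak i$.

Each $a_j$ is also *available*. This means that, for every $t$, there are paths with at most $2^{k_j}-1$ moves that stay arbitrarily close to $K$ in $\mathbb G/K$ and end arbitrarily close to $e^{ta_j}$ in $\mathbb G/\exp\mathfrak i$. Availability persists when $\mathfrak i$ or $\mathfrak k$ grows.

Start with $\mathfrak k=0$, and suppose that $\mathfrak k\ne\mathfrak g$. As long as the last element $a_l$ is central modulo $\mathfrak i$, move it into $\mathfrak i$. From now on, compute modulo $\mathfrak i$.

If $l=0$, take any nonzero $Y\in\mathfrak g_1$ as the next basis element and set $a_1=Y$. A single move gives both property 2 and availability.

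If $l\ge1$, there is $B\in\mathfrak g_1$ with $[a_l,B]\ne0$. Among the multi-indices $\nu$ with
$$Y=\operatorname{ad}_{a_1}^{\nu_1}\cdots\operatorname{ad}_{a_l}^{\nu_l}B\ne0,$$
choose the one for which $(\nu_l,\dots,\nu_1)$ is lexicographically largest. Then $\nu_l\ge1$, and $Y$ commutes with every $a_j$ by maximality. Its degree $k=1+\sum_j\nu_jk_j\le r$ exceeds $k_l$, so $Y\notin\mathfrak k$. We take $Y$ as the next basis element.

Put $c_j=\tau^{r^j}$ if $\nu_j>0$ and $c_j=0$ otherwise, and let $\kappa=\exp\sum_jc_ja_j$. The exponents of each $c_j$ in $\operatorname{Ad}_\kappa B$ are less than $r$. The monomial $c^\nu$ therefore dominates:
$$c^{-\nu}\operatorname{Ad}_\kappa B\to Y/\nu!\qquad(\tau\to\infty).$$
Fix $\tau$ and $\varepsilon$ so that $\varepsilon\operatorname{Ad}_\kappa B$ is as close to $tY$ as desired.

Concatenate the available paths for $e^{c_ja_j}$ with $\nu_j>0$. By continuity of the action on $\mathbb G/K$, the resulting path $(\gamma_j)$ stays arbitrarily close to $K$ and ends at a point $\kappa'$ arbitrarily close to $\kappa$. Its number of moves is at most
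$$\sum_{\nu_j>0}(2^{k_j}-1)\le2^{k-1}-1.$$
The further move $\varepsilon B$ leads to $e^{\varepsilon\operatorname{Ad}_{\kappa'}B}\kappa'$, which proves property 2.

Undoing the earlier moves then passes through the points $e^{\varepsilon\operatorname{Ad}_{\kappa'}B}\gamma_j$. These are close to $e^{tY}K$, and the last is close to $e^{tY}$. The total number of moves is at most $2^k-1$. Hence $a_{l+1}=Y$ is available for the subalgebra $\mathfrak k\oplus\mathbb RY$, which completes the induction. ∎

*Proof of Theorem 3.* Define coordinates by $h=e^{\zeta_nY_n}\cdots e^{\zeta_1Y_1}$, and number the weights so that $w_i$ is the degree of $Y_i$. As in Step 2, these coordinates are privileged. Put
$$\phi^i=\sum_{l\ge i}Q_l|\zeta_l|^{d/w_l},\qquad S_i=\{\zeta_1=\dots=\zeta_{i-1}=0\},\qquad N_0=2^{r-1}.$$
The function $\phi^i$ depends only on the coset $hK_{i-1}$.

We choose $Q_n=1,Q_{n-1},\dots,Q_1$ successively so that every $z\in S_i\setminus\{0\}$ admits a path with
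$$\sum_{j=1}^{N_0}\phi^i(zh_j)<N_0\phi^i(z). \tag{14}$$
If $\zeta_i(z)\ne0$, Lemma 1 with $t=-\zeta_i(z)$ gives (14) for any positive weights. This also settles $i=n$.

Otherwise $z\in S_{i+1}$, and by homogeneity we may assume $\|z\|=1$. By induction and compactness, finitely many paths give (14) for $\phi^{i+1}$ on this unit sphere, with a uniform margin. They give (14) for $\phi^i$ once $Q_i$ is small enough.

For $i=1$, compactness again provides finitely many paths and a uniform margin. Their input costs stay below this margin if all $R_j/\delta^d$ are small. Thus $\Gamma>0$ away from $0$ for $N_c=N=N_0$, and Proposition 1(a) applies. ∎

### 5.5 Lower Bounds

*Proof of Theorem 4.* **(i)** Take the left-invariant system on the free nilpotent group of step $r$ with $m$ generators, in any privileged coordinates. Let $z_{[r]}$ collect the coordinates of weight $r$, and let $\phi_r(z_{[r]})$ be their contribution to $\phi$. By (F1), the $\hat g_j$ do not depend on $z_{[r]}$. If all other coordinates of $z$ vanish, then
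$$(zh)_{[r]}=z_{[r]}+h_{[r]}.$$

The components of $\sum_{j=1}^N(h_j)_{[r]}$ are homogeneous polynomials of degree $r$ in $mN_c$ input variables. As $m\to\infty$, the space of such polynomials has dimension
$$\binom{mN_c+r-1}{r}\sim\frac{m^rN_c^r}{r!}.$$
By Witt's formula [19], the number of components is $\dim\mathfrak g_r\sim m^r/r$.

Since $r!\ge(r/e)^r$ and $r^{1/r}\le e^{1/e}<4/e$, the condition $N_c<r/4$ implies $N_c^r<(r-1)!$. For $m$ large, depending only on $r$, the components are therefore linearly dependent. That is, some $\lambda\ne0$ satisfies
$$\sum_{j=1}^N\lambda\big((h_j)_{[r]}\big)=0\qquad\text{for all inputs}.$$
Choose $z_{[r]}$ with $\mathrm d\phi_r(z_{[r]})=\lambda$. By convexity, every input sequence of the limit OCP costs at least $N\phi(z)+\sum_j\rho(v(j))$. Proposition 1(b) applies.

**(ii)** The system equals its nilpotent approximation, with weights $(1,1,2,3,4)$. Let $z^0=(-a,0,0,1,1)$, where $a>0$ solves $4Q_1a^{d-1}=Q_5$. Then
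$$\partial_1\phi(z^0)+\partial_5\phi(z^0)=0.$$

In the limit OCP at $z^0$, consider inputs with cost at most $N\phi(z^0)$. They are bounded independently of $\delta$. Put $\xi=z_1+a$ and
$$L=\int_0^{N\delta}(|v_1|+|v_2|)\,\mathrm dt=O(\delta),\qquad S=\int_0^{N\delta}|v_1|\,\mathrm dt.$$
The inputs are piecewise constant and $\xi(0)=0$, so $S^2\le4N\sum_{j=1}^N\xi(j)^2$. Successive integration gives
$$|z_2|\le L,\quad|z_3|\le LS,\quad|z_4-1|\le LS^2,\quad|z_5-1-\xi|\le LS^3.$$

The function $\phi$ is convex, and it is strongly convex in $z_1$ near $-a$. Its terms linear in $\xi$ cancel by the choice of $a$. For small $\delta$ we obtain
$$\phi(z(j))-\phi(z^0)\ge c\,\xi(j)^2-CLS^2,$$
with $c,C>0$ independent of $\delta$. The sum over $j$ is at least $(c-4CN^2L)\sum_j\xi(j)^2$, which is nonnegative for small $\delta$.

Hence zero is the only minimizer at $z^0$. By homogeneity, this holds at every $\Lambda_\varepsilon z^0$, and it remains true under the input constraint. All these points are closed-loop equilibria. ∎

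## 6 Dynamic Extension: Proof of Stability

*Proof of Theorem 5.* Give $v$, $u$ and $b$ weight one. By (F1) and Assumption 2, the rescaled vector fields converge to
$$\dot z=\sum_j\hat g_j(z)v_j,\qquad\dot v=\bar Bu.$$
Thus (9) holds for the state $x=(z,v)$ and the input $b$. All small input sequences are admissible at small states.

In the limit system, the velocity changes linearly from $v$ to $b$ during one sampling interval. In particular,
$$\hat f((z,v),0)=(ze^{A(v)/2},0),\qquad\hat f((z,0),b)=(ze^{A(b)/2},b). \tag{15}$$
The first identity gives $\Phi(\hat f(x,0))=\Phi(x)$. The proofs of (7), (8) and (∗) therefore apply with $\Phi$ in place of $\phi$ and $b$ in place of $v$. Let $\hat V$ now be the value function of the dynamic limit OCP, and let $\Gamma=N\Phi-\hat V$ with $N$ its prediction horizon.

The function
$$\widetilde W(x)=\hat V(x)+\Phi(x)+\tfrac12\rho(v)$$
is continuous, homogeneous and positive definite. The next velocity equals $b(0)$, so (8) gives
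$$\widetilde W(x(1))\le\widetilde W(x)-\tfrac12\rho(v)-\tfrac12\rho(b(0))-\Gamma(x)/N.$$
The decrease is strict when $v\ne0$. By the argument for Proposition 1(a), it remains to show that $\Gamma(z,0)>0$ for $z\ne0$.

Return to the kinematic horizons $(N_c,N)$ of the statement. The proofs of Theorems 2 and 3 provide kinematic inputs $v(0),v(1),\dots$ whose cost in the limit OCP is below $N\phi(z)$. From $(z,0)$, apply
$$b=(v(0),0,v(1),0,\dots).$$
By (15), $\Phi$ takes each kinematic value $\phi(z(j))$ twice, and each input cost occurs once. The total over $2N$ steps is thus below $2N\phi(z)$, as required.

For $N_c=N=1$, the dynamic limit OCP at $(z,0)$ coincides with the kinematic one by (15). In case (i) of Theorem 2 its gain is positive. By (7), the gain stays positive for all larger horizons. ∎

## 7 Conclusions

The choice of privileged coordinates decides how many prediction steps the mixed-exponents stage cost needs. At a regular setpoint and for $d>r$, canonical coordinates reduce local exponential stability to the algebraic condition (H), independently of the tuning. One step then suffices for all systems of chained type, also for their fully actuated dynamic extensions with the cost (6). In general, the worst-case number of free moves lies between $r/4$ and $2r-1$.

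We have not estimated the convergence rate or the size of the local region of attraction. It also remains open whether the prediction horizon, like the control horizon, can always be taken linear in $r$. Our general bounds are $2^{r-1}$ for chosen weights and $2(8r)^{2r+1}$ for arbitrary weights.
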